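\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tT}{\tens{T}}
\newcommand{\tX}{\tens{X}}
\newcommand{\tF}{\tens{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\spark}{\mathrm{spark}}

\begin{document}

\title{Correlated Atoms and the Complexity of Dictionary-based Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Gillis proved that a third-order tensor has a best canonical polyadic approximation whose second factor consists of $R$ distinct atoms of a known dictionary, provided the spark of the dictionary exceeds $R$. We study how hard this approximation is to find. Let $m$ be the largest number of non-orthogonal pairs in a set of at most $R$ atoms that is connected through such pairs. For every fixed rational dictionary of spark greater than $R$, an $n\times L\times n$ tensor can be fitted within a factor $1+\epsilon$ of the optimum in time $\min(n,1/\epsilon)^{O(m+1)}$, up to a polynomial factor. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor for each such dictionary with $m$ above an absolute constant. For pairwise correlated atoms it is therefore of order $R^2$, however small the correlations are, and even if the optimal atoms are known. Unconditionally, for $m\geq3$, we construct open sets of tensors with $\Omega(n^{\lfloor (m-1)/2\rfloor})$ local minima, all of which are fixed points of matching pursuit alternating least squares.
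\end{abstract}

\section{Introduction}

In many source separation problems, the sources are expected to come from a known library, such as a collection of spectra. When the measurements form a three-way array, the library can be built into the canonical polyadic decomposition (CPD) by requiring each column of one factor to be an atom of a dictionary. This is the dictionary CPD (DCPD) of Cohen and Gillis~\cite{CG18}.

A best low-rank CPD approximation may not exist~\cite{dSL08}. In contrast, a best DCPD approximation with $R$ distinct atoms exists whenever any $R$ atoms are linearly independent~\cite[Proposition~4]{CG18}. To look for it, Cohen and Gillis proposed matching pursuit alternating least squares (MPALS) and a smooth variant (SMPALS). These methods concentrate on the choice of the atoms and leave the other two factors to least squares updates. They proved sensitive to their starting point, and the design of efficient initializations was left as a research direction.

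In this paper, we ask how far the existence result can be turned into an algorithmic guarantee, by initialization or by any other means. The obvious obstacle is the search over subsets of atoms. We show that there is a second one, which remains when the right atoms are given. With orthogonal atoms, the two free factors are obtained from $R$ singular value decompositions. In any other dictionary, each non-orthogonal pair in a connected set of atoms can be made to impose an arbitrary homogeneous quadratic equation on a common unknown vector. The number of such pairs governs the complexity of the problem.

\section*{Outline and contributions}

Fix $R\geq2$ and a dictionary of spark greater than $R$. Let $m$ be its correlation number, defined in Section~\ref{sec-def}. The results are the following.
\begin{itemize}
\item Any system of $m$ homogeneous quadratic equations can be encoded in a best DCPD approximation problem with this dictionary, with an error bound independent of the number of unknowns (Propositions~\ref{p-red} and~\ref{p-val}). This is the main construction.
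\item For $m\geq3$ and arbitrarily large $n$, an open set of $n\times L\times n$ tensors has $\Omega(n^{\lfloor(m-1)/2\rfloor})$ local minima. They use the optimal atoms and are fixed points of MPALS and SMPALS (Proposition~\ref{p-loc}).
\item Assume the Exponential Time Hypothesis (ETH). If the dictionary is rational and $m$ exceeds an absolute constant, reaching relative accuracy $n^{-31}$ takes time $n^{\Omega(m)}$, even for an algorithm designed for this one dictionary (Proposition~\ref{p-eth}).
\item For rational data, an algorithm matches this exponent up to a constant factor (Proposition~\ref{p-alg}). It runs in polynomial time for each fixed $R$.
\end{itemize}

\section*{Notation and Vocabulary}

Tensors are real arrays of size $K\times L\times M$, and $T_i$ is the unfolding of $\tT$ along mode $i$. The symbols $\otimes$, $\odot$ and $\boxdot$ denote the outer, Khatri-Rao and Hadamard products. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\sigma_i$ for the $i$th largest singular value.

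A \textbf{dictionary} is a matrix $D\in\RR^{L\times d}$, and its columns are the \textbf{atoms}. The condition $\spark(D)>R$ means that any $R$ atoms are linearly independent.

Let $B=[b_1,\dots,b_R]$ have full column rank, let $G=B^TB$, and let $\lambda>0$ be the least eigenvalue of $G$. For $K\times M$ matrices $X_1,\dots,X_R$, denote by $[X]$ the tensor with entries $[X]_{ilj}=\sum_r (X_r)_{ij}(b_r)_l$. Then
\begin{equation}\label{gram}
\langle [X],[Y]\rangle=\sum_{r,s}G_{rs}\langle X_r,Y_s\rangle,\qquad \|[X]\|^2\geq\lambda\sum_r\|X_r\|^2 .
\end{equation}
If $X_r=a_rc_r^T$, then $[X]=\sum_r a_r\otimes b_r\otimes c_r$.

\section{Best DCPD Approximation: Problem Definition}\label{sec-def}

Throughout the paper, $d\geq R\geq2$ and $\spark(D)>R$. A tensor is \textbf{feasible} if it can be written $\tX=\sum_{r=1}^R a_r\otimes b_r\otimes c_r$, where $b_1,\dots,b_R$ are distinct atoms and the factors $A=[a_1,\dots,a_R]$ and $C=[c_1,\dots,c_R]$ are arbitrary. We study
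\begin{equation}\label{prob}
\OPT(\tT)=\min_{\tX\text{ feasible}}\|\tT-\tX\|^2 .
\end{equation}
This is the setting of~\cite[Proposition~4]{CG18}. For each choice of atoms, the feasible tensors form a closed set, because $X\mapsto[X]$ is linear and injective. The minimum is therefore attained. Rescaling the atoms does not change the problem.

The \textbf{correlation graph} of $D$ has the atoms as vertices, with an edge between any two that are not orthogonal. The \textbf{correlation number} $m=m_R(D)$ is the largest number of edges in a connected subgraph with at most $R$ vertices.

An orthogonal dictionary has $m=0$. If the correlation graph is a path, as for sampled hat functions, then $m=R-1$. If all atoms are pairwise correlated, then $m=R(R-1)/2$. This last case includes libraries of positive spectra, generic dictionaries, and generic perturbations of an orthonormal basis, however small.

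One iteration of MPALS~\cite{CG18} updates $A$ and $C$ by least squares and computes
\begin{equation}\label{mpals}
\widehat B=T_2(A\odot C)\,\Phi^{-1},\qquad \Phi=A^TA\boxdot C^TC .
\end{equation}
It then replaces each column of $\widehat B$ by the atom having the largest normalized inner product with it. SMPALS applies the same rule to $(\widehat B\Phi+\kappa B)(\Phi+\kappa I)^{-1}$, where $B$ holds the current atoms and $\kappa>0$ is a coupling parameter.

\section{Related works}

\subsection{Dictionaries and known factors}

Cohen~\cite{C22} extended the DCPD to columns that combine several atoms. That work studies the sparse coding subproblem obtained by fixing the other factors, which inherits the NP-hardness of sparse approximation~\cite{N95}. Hardness of this kind needs a growing dictionary, whereas our lower bounds hold for a fixed one. The CPD with a known factor has also been studied from the point of view of uniqueness and exact computation~\cite{SDL15}. In our setting, an exact fit with known atoms reduces to a linear system, so the difficulty comes from the residual. We are not aware of an earlier complexity lower bound for the least squares problem with a known factor of full column rank.

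\subsection{Complexity of low-rank approximation}

Without a dictionary, the best rank-one approximation of a third-order tensor is already NP-hard~\cite{HL13}. Song, Woodruff and Zhong~\cite{SWZ19} obtained relative accuracy $\epsilon$ at rank $R$, under bounds on the norms of the factors, with a running time containing the term $2^{O(R^2/\epsilon)}$. Under ETH, they proved a lower bound $2^{\Omega(R^{1-o(1)})}$, and excluded time $2^{o(\epsilon^{-1/4})}$ at rank one. For problem~\eqref{prob}, we show that the dependence on $1/\epsilon$ becomes polynomial, with upper and lower bounds of the same order on the degree. By comparison, the classical bounds for exact nonnegative matrix factorization are $n^{O(R^2)}$ for fixed $R$~\cite{M13} and $n^{\Omega(R)}$ under ETH~\cite{AGKM12}.

\subsection{Systems with few quadratic equations}

A fixed number of quadratic equations can be solved in polynomial time, by results of Barvinok~\cite{B93} and of Grigoriev and Pasechnik~\cite{GP05}. Our algorithm combines~\cite{GP05} with a truncated singular value decomposition, in the manner of~\cite{FSS13}. The topological complexity of an intersection of $k$ quadrics can grow like $n^{\Theta(k)}$~\cite{L12}. Our passage from satisfiability to quadratic equations uses the grouping argument familiar from lower bounds for $k$-SUM~\cite{PW10}. We claim no novelty for these ingredients.

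The new step is the passage from quadratic equations to~\eqref{prob} with a prescribed dictionary. It perturbs a degenerate minimum to second order, and is similar in spirit to the perturbation gadgets of Hamiltonian complexity~\cite{KKR06}.

\section{Encoding Quadratic Equations in a Tensor}\label{sec-enc}

In this section and the next, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $D$ and $R$. In particular, they do not depend on the first and third dimensions of the tensor.

Assume $m\geq1$ and normalize the atoms. Choose $R$ distinct atoms $B=[b_1,\dots,b_R]$ containing a connected subgraph with $m$ edges, numbered so that $b_1$ belongs to this subgraph. Let $\Gamma$ be the set of its edges, written $e=(r,s)$ with $r<s$. We have $G_{rr}=1$, $|G_{rs}|<1$ for $r\neq s$, and $G_{rs}\neq0$ on $\Gamma$.

\subsection{A tensor with many best approximations}

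Let $n=RN$ and split $\RR^n$ into $R$ blocks of size $N$. Let $J_r\in\RR^{n\times N}$ be the inclusion of the $r$th block and let $E_r=J_rJ_r^T$. Define
\[
\tT^0=[E]\in\RR^{n\times L\times n},\qquad
h(\tX)=\|\tT^0-\tX\|^2-(n-R)=R+\|\tX\|^2-2\langle\tT^0,\tX\rangle .
\]
For a tuple $x=(x_1,\dots,x_R)$ of unit vectors in $\RR^N$, put $X_r(x)=J_rx_rx_r^TJ_r^T$. Then $h([X(x)])=0$.

The first and third unfoldings of $\tT^0$ have orthonormal rows. Given a feasible $\tX$, let $\Pi$ be an orthogonal projector of rank $R$ whose range contains the columns of $A$, and let $\Pi'$ be the same for $C$. The tensor $[(I-\Pi)E]$ has squared norm $n-R$ and is orthogonal to $[\Pi E]-\tX$. The same holds in the third mode, so that
\begin{equation}\label{pyth}
h(\tX)=\|[\Pi E]-\tX\|^2=\|[E\Pi']-\tX\|^2 .
\end{equation}
Thus every $[X(x)]$ is a best approximation of $\tT^0$. The next proposition shows that there are no others, in a form that is uniform in $N$.

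\begin{proposition}\label{p-base}
(i) If $\tX=[X]$ is feasible with atoms $B$, there is a tuple $x$ such that $\|X_r-X_r(x)\|=O(\sqrt{h(\tX)})$ for all $r$.

(ii) There is $h_0>0$, depending only on $D$ and $R$, such that $h(\tX)\geq h_0$ whenever $\tX$ is feasible with a set of atoms different from that of $B$.
\end{proposition}

\begin{proof}
(i) Let $\rho=\sqrt{h(\tX)/\lambda}$. By \eqref{gram} and \eqref{pyth},
\[
\|\Pi E_r-X_r\|\leq\rho,\qquad \|E_r\Pi'-X_r\|\leq\rho .
\]
Multiply the first difference on the left by $E_r$ and the second by $I-E_r$. Adding gives $\|E_r\Pi E_r-X_r\|\leq2\rho$.

The matrix $E_r\Pi E_r$ is positive semidefinite, is supported on the $r$th block, and has spectral norm at most one. It therefore has a best approximation of rank at most one of the form $\alpha_rX_r(x)$, with $0\leq\alpha_r\leq1$. Since $X_r$ has rank at most one, the error of this approximation is at most $2\rho$. Hence
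\[
\|X_r-\alpha_rX_r(x)\|\leq4\rho,\qquad \|\Pi E_r\|\leq\alpha_r+5\rho .
\]
From $\sum_r\|\Pi E_r\|^2=R$ we get $\|\alpha\|\geq\sqrt R(1-5\rho)$, and so $\|\alpha\|^2\geq R(1-10\rho)$. Then $1-\alpha_r\leq R-\|\alpha\|^2\leq10R\rho$, and $\|X_r-X_r(x)\|\leq(4+10R)\rho$.

(ii) Let $\tX=\sum_j a_j\otimes b'_j\otimes c_j$. For fixed atoms, $h(\tX)$ depends only on the inner products among the $2R$ vectors $J_r^Ta_j$, $J_r^Tc_j$ within each block $r$. These inner products can be realized in $\RR^{2R}$, so it is enough to treat $N=2R$. There are finitely many sets of atoms, and for each the minimum of $h$ is attained. It remains to show that $h(\tX)=0$ forces the atoms to be those of $B$.

If $h(\tX)=0$, then $\tX=[\Pi E]$, whose first unfolding has rank $R$. The columns of $A$ thus form a basis of the range of $\Pi$. Let $a_1^*,\dots,a_R^*$ be the dual basis in that range. Contracting the first mode with $a_j^*$ yields
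\[
b'_jc_j^T=\sum_r b_r(E_ra_j^*)^T .
\]
The $b_r$ are independent and the vectors $E_ra_j^*$ are mutually orthogonal. The rank of the right-hand side is therefore the number of nonzero $E_ra_j^*$, which is at least one. It must be exactly one, so $b'_j$ is collinear with some $b_r$. Distinct atoms are not collinear, hence $b'_j=b_r$. Since the $b'_j$ are distinct, they are the atoms of $B$.
\end{proof}

\subsection{One equation for each correlated pair}

Let $H_e$, $e\in\Gamma$, be symmetric $N\times N$ matrices with $\|H_e\|_2\leq1$. For $e=(r,s)$ and $g=G_{rs}$, set
\[
P_e=\frac{1-g^2}{2g}(H_e+I),\qquad Q_e=H_e-I,\qquad W_e=\frac{P_e^2+Q_e^2+2gP_eQ_e}{1-g^2}.
\]
For $0<\theta\leq1$, define
\begin{equation}\label{defT}
\begin{gathered}
F_r=\sum_{s:\,e=(r,s)\in\Gamma}\Big(\theta J_sP_eJ_r^T+\theta J_rQ_eJ_s^T-\frac{\theta^2}{2}J_rW_eJ_r^T\Big),\\
\tT=\tT^0+\tF,\qquad \tF=[\widetilde F],\qquad \widetilde F_r=\sum_s(G^{-1})_{rs}F_s .
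\end{gathered}
\end{equation}
Then $\|F_r\|_2=O(\theta)$ and $\langle\tF,[X]\rangle=\sum_r\langle F_r,X_r\rangle$. Up to a constant, the cost in~\eqref{prob} is
\[
\Delta(\tX)=\|\tT-\tX\|^2-\|\tT\|^2+R=h(\tX)-2\langle\tF,\tX\rangle .
\]
We compare it with the following nonnegative function on tuples of unit vectors:
\begin{equation}\label{psi}
\psi(x)=\sum_{e=(r,s)\in\Gamma}\Big((x_s^TH_ex_r)^2+1-(x_s^Tx_r)^2\Big).
\end{equation}
Each edge has two roles in $\psi$. It asks its endpoints to carry the same vector up to sign, and it asks this vector to satisfy one quadratic equation.

\begin{proposition}\label{p-red}
There is $\theta_0>0$, depending only on $D$ and $R$, such that the following holds for $\theta\leq\theta_0$.

(i) For every tuple $x$, there is a feasible $\tX=[X]$ with atoms $B$ such that
\[
\max_r\|X_r-X_r(x)\|=O(\theta),\qquad \Delta(\tX)\leq\theta^2(\psi(x)-m)+O(\theta^3).
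\]

(ii) If $\tX$ is feasible and $\Delta(\tX)\leq\theta^2$, then its atoms are those of $B$. Moreover, writing $\tX=[X]$, there is a tuple $x$ such that
\[
\max_r\|X_r-X_r(x)\|=O(\theta),\qquad \Delta(\tX)\geq\theta^2(\psi(x)-m)-O(\theta^3).
\]
\end{proposition}

\begin{proof}
\emph{Expansion.} Fix $x$ and consider the atoms $B$ with factors
\begin{equation}\label{param}
a_r=J_rx_r+\sum_sJ_su_{rs},\qquad c_r=J_rx_r+\sum_sJ_sv_{rs},\qquad \|u_{rs}\|,\|v_{rs}\|=O(\theta).
\end{equation}
By \eqref{gram},
\[
h=\sum_r\big(1+\|a_r\|^2\|c_r\|^2-2a_r^TE_rc_r\big)-2\sum_{r\neq s}G_{rs}u_{rs}^Tv_{rs}+2\sum_{r<s}G_{rs}(a_r^Ta_s)(c_r^Tc_s).
\]
The $r$th term of the first sum equals $\delta_r+\sum_{s\neq r}(\|u_{rs}\|^2+\|v_{rs}\|^2)+O(\theta^3)$, where
\[
\delta_r=1+\|x_r+u_{rr}\|^2\|x_r+v_{rr}\|^2-2(x_r+u_{rr})^T(x_r+v_{rr}).
\]
The Cauchy-Schwarz inequality gives $\delta_r\geq0$, and $\delta_r=0$ when $u_{rr}=v_{rr}=0$. For $r\neq s$ we have $a_r^Ta_s=x_s^Tu_{rs}+x_r^Tu_{sr}+O(\theta^2)$, and similarly for $c_r^Tc_s$. Finally,
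\[
a_r^TF_rc_r=\sum_{s:\,e=(r,s)\in\Gamma}\Big(\theta u_{rs}^TP_ex_r+\theta v_{rs}^TQ_ex_r-\frac{\theta^2}{2}x_r^TW_ex_r\Big)+O(\theta^3).
\]

For each pair $r<s$, let $g=G_{rs}$ and form the following vectors of $\RR^{2N}$:
\[
u=\begin{pmatrix}u_{rs}\\u_{sr}\end{pmatrix},\quad
v=\begin{pmatrix}v_{rs}\\v_{sr}\end{pmatrix},\quad
\xi=\begin{pmatrix}x_s\\x_r\end{pmatrix},\quad
p=\begin{pmatrix}P_ex_r\\0\end{pmatrix},\quad
p'=\begin{pmatrix}Q_ex_r\\0\end{pmatrix}.
\]
Here $e=(r,s)$, and we set $p=p'=0$ if $e\notin\Gamma$. With $U=I-\xi\xi^T$, collecting terms gives
\begin{equation}\label{expand}
\Delta=\sum_r\delta_r+\sum_{r<s}\Psi_{rs}+\theta^2\sum_{e=(r,s)\in\Gamma}x_r^TW_ex_r+O(\theta^3),
\end{equation}
where
\[
\Psi_{rs}=\|u\|^2+\|v\|^2-2g\,u^TUv-2\theta(p^Tu+p'^Tv).
\]
Different pairs involve disjoint variables. Since $\|\xi\|^2=2$, the matrix $U$ is a reflection. As $|g|<1$, the function $\Psi_{rs}$ is strictly convex, and its minimizer is
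\begin{equation}\label{uv}
u=\theta\,\frac{p+gUp'}{1-g^2},\qquad v=\theta\,\frac{p'+gUp}{1-g^2}.
\end{equation}
The minimum is zero if $e\notin\Gamma$. For $e\in\Gamma$ it equals
\begin{align*}
-\theta^2\,\frac{\|p\|^2+\|p'\|^2+2g\,p^TUp'}{1-g^2}
&=-\theta^2x_r^TW_ex_r+\frac{2g\theta^2}{1-g^2}(x_s^TP_ex_r)(x_s^TQ_ex_r)\\
&=-\theta^2x_r^TW_ex_r+\theta^2\big((x_s^TH_ex_r)^2-(x_s^Tx_r)^2\big).
\end{align*}
The terms in $W_e$ cancel in \eqref{expand}. Every point of the form \eqref{param} therefore satisfies
\begin{equation}\label{low}
\Delta\geq\theta^2(\psi(x)-m)-O(\theta^3).
\end{equation}
Equality holds up to $O(\theta^3)$ for the choice \eqref{uv} with $u_{rr}=v_{rr}=0$. These vectors have norm $O(\theta)$, which proves (i).

\emph{Localization.} Let $\tX=\sum_ja_j\otimes b'_j\otimes c_j$ be feasible with $\Delta(\tX)\leq\theta^2$, and write $h=h(\tX)$. By \eqref{pyth}, $\|\tX\|\leq\sqrt R+\sqrt h$. Applying \eqref{gram} to the atoms $b'_j$ gives $\sum_j\|a_j\|\|c_j\|=O(\|\tX\|)$. Since $\|\widetilde F_r\|_2=O(\theta)$,
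\[
h\leq\theta^2+2\langle\tF,\tX\rangle\leq\theta^2+O(\theta)(1+\sqrt h).
\]
Hence $h=O(\theta)$. For $\theta_0$ small enough, $h<h_0$, and the atoms are those of $B$ by Proposition~\ref{p-base}(ii).

Now take $x$ from Proposition~\ref{p-base}(i). The first-order part of $F_r$ vanishes on the diagonal blocks, so $\langle F_r,X_r(x)\rangle=O(\theta^2)$. The matrix $X_r-X_r(x)$ has rank at most two, so
\[
|\langle F_r,X_r-X_r(x)\rangle|\leq\sqrt2\,\|F_r\|_2\|X_r-X_r(x)\|=O(\theta\sqrt h).
\]
It follows that $h=O(\theta^2+\theta\sqrt h)$. Thus $h=O(\theta^2)$ and $\|X_r-X_r(x)\|=O(\theta)$.

With $z=J_rx_r$, the rank-one matrix $X_r$ factors as $a_rc_r^T$, where $a_r=X_rz$ and $c_r=X_r^Tz/(z^TX_rz)$. For $\theta_0$ small, both vectors are within $O(\theta)$ of $z$. So $\tX$ has the form \eqref{param}, and \eqref{low} proves (ii).
\end{proof}

In particular, the optimal value measures how far the equations $z^TH_ez=0$ are from having a nonzero solution.

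\begin{proposition}\label{p-val}
Let $\mu=\min_{\|z\|=1}\sum_{e\in\Gamma}(z^TH_ez)^2$ and $V=\|\tT\|^2-R-m\theta^2$. There are $c,\theta_0>0$, depending only on $D$ and $R$, such that for $\theta\leq\theta_0$ every best approximation of the tensor \eqref{defT} uses the atoms $B$, and
\[
c\,\theta^2\mu-O(\theta^3)\leq\OPT(\tT)-V\leq\theta^2\mu+O(\theta^3).
\]
\end{proposition}

\begin{proof}
Taking all $x_r$ equal shows that $\min\psi\leq\mu\leq m$. Proposition~\ref{p-red}(i) gives the upper bound. After decreasing $\theta_0$, it also gives $\min\Delta\leq\theta^2$, so Proposition~\ref{p-red}(ii) applies to every best approximation.

It remains to show that $\mu=O(\psi(x))$ for all $x$. Let $\tau^2=\psi(x)$. On each edge,
\[
\min_\pm\|x_s\pm x_r\|^2=2-2|x_s^Tx_r|\leq2\big(1-(x_s^Tx_r)^2\big)\leq2\tau^2 .
\]
By connectedness, the vector at each vertex of the subgraph is within $O(\tau)$ of $\pm x_1$. Since $|x_s^TH_ex_r|\leq\tau$, we get $|x_1^TH_ex_1|=O(\tau)$ for all $e$.
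\end{proof}

\section{Lower Bounds: Local Minima and Running Time}

\subsection{Quadratic equations that make discrete choices}

Let $1\leq k\leq m$ and $q\geq1$ be integers, let $N=1+k+kq$, and let $t_i=i/q$. Write the coordinates of $z\in\RR^N$ as $z_0,z_1,\dots,z_k$ and $y_{ji}$, with $1\leq j\leq k$ and $1\leq i\leq q$. Consider the $2k+1$ quadratic forms
\begin{equation}\label{sel}
\varphi_j=\sum_iy_{ji}^2-z_0^2,\qquad
\chi_j=\sum_it_iy_{ji}^2-z_0z_j,\qquad
\omega=\sum_{j=1}^k\Big(\sum_it_i^2y_{ji}^2-z_j^2\Big).
\end{equation}
Their matrices have spectral norm at most one. They force each group $j$ to choose one index $i$.

\begin{proposition}\label{p-sel}
Suppose that $\|z\|=1$ and that all forms \eqref{sel} have absolute value at most $\tau\leq1/(4k+2)$. Then $z_0^2\geq1/(4k+2)$, and there are indices $i_1,\dots,i_k$ such that
\[
|y_{ji_j}^2-z_0^2|+\sum_{i\neq i_j}y_{ji}^2=O(q^2\tau)\quad\text{for all }j .
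\]
The common zero set of the forms consists of exactly $(2q)^k$ lines.
\end{proposition}

\begin{proof}
We have $\sum_{j,i}y_{ji}^2\leq k(z_0^2+\tau)$ and $\sum_{j\geq1}z_j^2\leq\sum_{j,i}y_{ji}^2+\tau$. Hence $1\leq(2k+1)(z_0^2+\tau)$, which is the first claim. The ratios $s_j=z_j/z_0$ are then $O(1)$, and
\[
\sum_{j,i}(t_i-s_j)^2y_{ji}^2=\omega-2\sum_js_j\chi_j+\sum_js_j^2\varphi_j=O(\tau).
\]
Let $t_{i_j}$ be closest to $s_j$. For $i\neq i_j$ we have $|t_i-s_j|\geq1/(2q)$, so $\sum_{i\neq i_j}y_{ji}^2=O(q^2\tau)$. Together with $|\varphi_j|\leq\tau$, this gives the estimate.

For $\tau=0$ we obtain $y_{ji_j}=\pm z_0$, $y_{ji}=0$ for $i\neq i_j$, and $z_j=t_{i_j}z_0$. Conversely, each choice of indices and signs gives a line of zeros.
\end{proof}

\subsection{Local minima that stop matching pursuit}

We count local minimizers as tensors, so the scaling and permutation ambiguities play no role.

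\begin{proposition}\label{p-loc}
Let $\spark(D)>R$ and $m=m_R(D)\geq3$. Let $k=\lfloor(m-1)/2\rfloor$, $q\geq1$ and $n=R(1+k+kq)$. There is a nonempty open set of $n\times L\times n$ tensors for each of which problem~\eqref{prob} has $(2q)^k$ local minimizers with the following properties:
\begin{enumerate}
\item they lie in distinct connected components of one sublevel set of the cost;
\item they use the same atoms as every global minimizer;
\item their factors are fixed points of MPALS, and of SMPALS for every $\kappa>0$.
\end{enumerate}
For almost every tensor in this set, at most one of them is a global minimizer.
\end{proposition}

\begin{proof}
Take for the $H_e$ the matrices of \eqref{sel}, completed by zero matrices. Choose a unit vector $z$ on each of the $(2q)^k$ lines of zeros. Let $\mathcal Z$ be the set of the resulting matrices $J_1zz^TJ_1^T$, and let $3\eta$ be the least distance between two of them. If $\psi(x)=0$, then $X_1(x)\in\mathcal Z$. By compactness, there is $\beta\in(0,1]$ such that $\psi(x)\leq\beta$ places $X_1(x)$ within $\eta/2$ of $\mathcal Z$.

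Take $\theta$ small enough in terms of $D$, $R$, $\eta$ and $\beta$. Proposition~\ref{p-red} gives two facts.
\begin{itemize}
\item For each $Z\in\mathcal Z$, some feasible $[X]$ satisfies $\|X_1-Z\|\leq\eta$ and $\Delta\leq\theta^2(\beta/4-m)$.
\item Every feasible tensor with $\Delta\leq\theta^2(\beta/2-m)$ uses the atoms $B$, and its matrix $X_1$ is within $\eta$ of $\mathcal Z$.
\end{itemize}
These two levels of $\Delta$ correspond to distances $\rho_1<\rho_2$ from $\tT$. Let $\tT'$ be any tensor with $\|\tT'-\tT\|<\min\{\theta,(\rho_2-\rho_1)/2\}$. Let $\Sigma$ be the set of feasible tensors within $(\rho_1+\rho_2)/2$ of $\tT'$.

The set $\Sigma$ contains the tensors of the first fact, and the second fact applies to all its elements. It thus splits into $(2q)^k$ disjoint nonempty compact pieces, according to the element of $\mathcal Z$ that is close to $X_1$. The pieces are at positive distance from each other, and feasible tensors outside $\Sigma$ have a larger cost. A minimizer of $\|\tT'-\tX\|$ on a piece is therefore a local minimizer of~\eqref{prob}. Global minimizers also lie in $\Sigma$. This proves 1) and 2).

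Let $(A,B,C)$ be factors of one of these local minimizers. By Proposition~\ref{p-red}(ii), $\|X_r-X_r(x)\|=O(\theta)$ for some $x$, so no column of $A$ or $C$ vanishes. By \eqref{gram}, the cost is then a strictly convex quadratic function of $A$, and also of $C$. The least squares updates leave both factors unchanged.

Next, $\Phi_{rs}=\langle X_r,X_s\rangle$, so $\Phi=I+O(\theta)$. The $r$th column of $T'_2(A\odot C)$ is
\[
\sum_s\langle E_s+\widetilde F_s,X_r\rangle\,b_s+O(\|\tT'-\tT\|)=b_r+O(\theta),
\]
where we used again that $X_r-X_r(x)$ has rank at most two. Hence $\widehat B=B+O(\theta)$ in \eqref{mpals}. The matrix used by SMPALS is $B+(\widehat B-B)\Phi(\Phi+\kappa I)^{-1}$, which is also $B+O(\theta)$, uniformly in $\kappa$. No two atoms are collinear, so for small $\theta$ both algorithms select $B$ again. Rescaling the atoms rescales the columns of $B$ and $\widehat B$ alike, so the conclusion also holds for an unnormalized dictionary. This proves 3).

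Finally, the squared distance to a closed set is locally Lipschitz, hence differentiable almost everywhere. The nearest point is unique wherever it is differentiable.
\end{proof}

For example, ten pairwise correlated atoms give $m=45$ and $k=22$. There are then $2^{22}$ such local minimizers for $n=450$, and their number grows like $n^{22}$.

\subsection{A lower bound for every algorithm}

A large number of local minima does not rule out a clever initialization. The next result rules out an efficient one with a worst-case guarantee, assuming ETH. By the sparsification lemma~\cite{IPZ01}, ETH implies the following statement. There is $\delta>0$ such that no deterministic algorithm decides 3-SAT in time $O(2^{\delta\nu})$, where $\nu$ is the number of variables plus twice the number of clauses.

\begin{proposition}\label{p-eth}
Assume ETH. There are absolute constants $\gamma>0$ and $m_0$ with the following property. Fix any $R$ and any rational dictionary $D$ with $\spark(D)>R$ and $m=m_R(D)\geq m_0$. Then no deterministic algorithm running in time $O(n^{\gamma m})$ estimates $\OPT$ within a factor $1+n^{-31}$ on all $n\times L\times n$ tensors with rational entries of $O(\log n)$ bits. This remains true if the optimal atoms are given.
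\end{proposition}

\begin{proof}
Assume $m\geq4$ and let $k=\lfloor(m-1)/3\rfloor$, so that $k\geq m/6$. Consider a formula with three literals per clause. We may assume that $\nu$ is large in terms of $D$ and $R$.

\emph{From the formula to $k$ choices.} Give each clause two new Boolean variables, and require that its three literals and these two variables sum to $3$. This yields at most $\nu$ linear equations in $\nu$ Boolean variables, which are solvable exactly when the formula is satisfiable. Under any assignment, each residual is an integer between $-3$ and $2$.

Let $\ell=\lceil\nu/k\rceil$ and $q=2^\ell$. Split the equations into $k$ groups of size at most $\ell$, and add those of each group with weights $1,4,4^2,\dots$. A weighted sum vanishes only if all its residuals do, because the first nonzero residual would have to be divisible by $4$. Split the variables into $k$ groups of size $\ell$, adding unused variables if needed, and number the assignments of each group from $1$ to $q$. The formula is satisfiable if and only if there are $i_1,\dots,i_k$ with
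\begin{equation}\label{sum}
\sum_{j=1}^kw_{tj}(i_j)=0,\qquad t=1,\dots,k .
\end{equation}
Here the integer $w_{tj}(i)$ is the contribution of the $i$th assignment of group $j$ to the $t$th weighted sum, the terms $-3$ being counted with $j=1$. It satisfies $|w_{tj}(i)|\leq5(4^\ell-1)/3\leq2q^2$.

\emph{From the choices to quadratic equations.} Take for the $H_e$ the matrices of the $2k+1$ forms \eqref{sel} and of the $k$ forms
\[
\zeta_t=\frac1{2q^2}\sum_{j,i}w_{tj}(i)\,y_{ji}^2,
\]
completed by zero matrices. A solution of \eqref{sum} gives a nonzero common zero, and then $\mu=0$.

Suppose that \eqref{sum} has no solution. Let $z$ be a unit vector at which all forms have absolute value at most $\tau\leq1/(4k+2)$. By Proposition~\ref{p-sel},
\[
\zeta_t=\frac{z_0^2}{2q^2}\sum_jw_{tj}(i_j)+O(q^2\tau),\qquad z_0^2\geq\frac1{4k+2}.
\]
For some $t$ the sum is a nonzero integer, so $\tau=\Omega(q^{-4})$. Hence $\mu=\Omega(q^{-8})$.

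\emph{From the equations to a tensor.} Build \eqref{defT} with $\theta=q^{-10}$. Then $n=\Theta(q)$ and $\OPT(\tT)\leq\|\tT\|^2=O(q)$. By Proposition~\ref{p-val},
\[
\OPT(\tT)\leq V+O(q^{-30})\quad\text{if the formula is satisfiable,}
\]
and $\OPT(\tT)\geq V+\Omega(q^{-28})$ otherwise.

The tensor $\tT$ is obtained from the $H_e$ by a fixed number of matrix operations with fixed algebraic coefficients. In time $O(n^{c_0})$, with $c_0$ absolute, we can thus compute $V$ to accuracy $q^{-30}$, and a tensor $\tT'$ with entries of $O(\log n)$ bits such that $\|\tT'-\tT\|\leq q^{-31}$.

Replacing $\tT$ by $\tT'$ changes the cost of a best approximation of either tensor by $O(q^{-30})$. Hence $|\OPT(\tT')-\OPT(\tT)|=O(q^{-30})$. Moreover, a best approximation of $\tT'$ has $\Delta\leq O(\theta^3)\leq\theta^2$. By Proposition~\ref{p-red}(ii) it uses the atoms $B$, which do not depend on the formula.

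An estimate of $\OPT(\tT')$ within a factor $1+n^{-31}$ has additive error $O(q^{-30})$. Comparing it with $V+q^{-29}$ therefore decides the formula. Set $\gamma=\delta/6$ and $m_0=\max\{4,c_0/\gamma\}$. Since $n=O(2^{\nu/k})$, the total time would be $O(n^{\gamma m})=O(2^{\delta\nu})$, which contradicts ETH.
\end{proof}

Taking $\epsilon=n^{-31}$ shows that accuracy $\epsilon$ cannot be guaranteed in time $O((n/\epsilon)^{\gamma m/32})$. In particular, under ETH there is no algorithm with running time $f(D,R)\,(n/\epsilon)^{o(R^2)}$ on these inputs, for any function $f$. This holds within any family of rational, pairwise correlated dictionaries with $\spark(D)>R$ and unbounded $R$.

\section{A Matching Algorithm}

In this section all implied constants are absolute, and the dictionary is part of the input.

We use the following result of Grigoriev and Pasechnik~\cite[Theorem~1.2, Remark~1.3 and Corollary~1.4]{GP05}. Let $Q:\RR^\nu\to\RR^k$ and $P:\RR^k\to\RR$ be polynomial maps of degree at most two with rational coefficients. The real zero set of $P\circ Q$ has at most $(2\nu)^{O(k)}$ connected components. A point in each component can be computed, and approximated to any number of bits, in time $(2\nu)^{O(k)}$ times a polynomial in the input size and that number of bits. In particular, emptiness can be decided in this time.

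\begin{proposition}\label{p-alg}
Let $\tT$, $D$ and $\epsilon\in(0,1)$ be rational with total bit size $S$. Let $\spark(D)>R$ and $m=m_R(D)$. Rational factors of a feasible $\tX$ with $\|\tT-\tX\|^2\leq(1+\epsilon)\OPT(\tT)$ can be computed deterministically in time
\[
d^R\,\big(R\min\{K+M,1/\epsilon\}\big)^{O(m+1)}\,S^{O(1)} .
\]
\end{proposition}

\begin{proof}
\emph{Exact fits.} For each of the at most $d^R$ choices of $B$, compute the rational decomposition $\tT=[Y]+\tT^\perp$, where $\tT^\perp$ is orthogonal to all tensors $[X]$. If $\tT^\perp=0$ and every $Y_r$ has rank at most one, return this exact fit. Otherwise, by \eqref{gram}, the cost with atoms $B$ is at least
\[
\|\tT^\perp\|^2+\lambda\sum_r\sigma_2(Y_r)^2>0 .
\]
Nonzero singular values of rational matrices of bit size $S^{O(1)}$ are at least $2^{-S^{O(1)}}$. If no exact fit is found, we thus know a number $\eta=2^{-S^{O(1)}}$ with $\OPT(\tT)\geq\eta$.

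\emph{Compression.} Let $p=R+\lceil12R/\epsilon\rceil$. Compute a rational basis of a subspace of $\RR^K$, of dimension at most $p$, whose orthogonal projector $\Pi$ satisfies $\|(I-\Pi)T_1\|_2\leq2\sigma_{p+1}(T_1)$. If $T_1$ has rank at most $p$, its column space will do. Otherwise $\sigma_{p+1}(T_1)\geq2^{-S^{O(1)}}$, and an eigendecomposition of $T_1T_1^T$ to $S^{O(1)}$ bits suffices. It can be computed in polynomial time~\cite{PC99}.

Let $\Pi$ act on the first mode. If $\tX$ is feasible, so is $\Pi\tX$. The first unfolding of $\tX$ has rank at most $R$, and the Eckart-Young theorem gives
\[
\|\tT-\Pi\tX\|^2-\|\tT-\tX\|^2=\|(I-\Pi)\tT\|^2-\|(I-\Pi)(\tT-\tX)\|^2\leq4R\,\sigma_{p+1}(T_1)^2 .
\]
The same theorem gives $(p+1-R)\,\sigma_{p+1}(T_1)^2\leq\OPT(\tT)$, so the increase in cost is at most $\epsilon\,\OPT(\tT)/3$. Do the same in the third mode. Restricting the columns of $A$ and $C$ to the two subspaces then raises the optimum by at most $2\epsilon\,\OPT(\tT)/3$. It leaves at most $R\min\{K+M,2p\}$ unknowns.

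\emph{Few quadratic forms.} Fix $B$, and let $Z_r$ be the contraction of $\tT$ with $b_r$ in the second mode. The cost is
\begin{equation}\label{cost}
\|\tT\|^2-2\sum_ra_r^TZ_rc_r+\sum_{r,s}G_{rs}(a_r^Ta_s)(c_r^Tc_s).
\end{equation}
Apart from the constant, it splits into independent parts, one for each connected component of the correlation graph of $B$. A component has at most $m$ edges and $m+1$ vertices. Its part $f$ is therefore a polynomial of degree two in at most $4m+3$ quadratic forms. These are the sum of its terms $a_r^TZ_rc_r$, and two inner products for each vertex and each edge.

The minimum of $f$ lies in $[-\|\tT\|^2,0]$. The inequality $f\leq t$ is solvable if and only if $f+y^2-t=0$ is solvable, with one more variable $y$. The result of~\cite{GP05} applies to this equation with $k\leq4m+4$. By bisection on $t$, followed by rounding a solution, we find a rational point at which $f$ is within $\epsilon\eta/(3R)$ of its minimum. The logarithm of the norm of the computed solution obeys the same bound as the running time, so the precision needed for rounding does too.

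Combining the components and keeping the best $B$ gives a cost of at most $(1+2\epsilon/3)\OPT(\tT)+\epsilon\eta/3\leq(1+\epsilon)\OPT(\tT)$.
\end{proof}

For fixed $R$, the running time is polynomial in the size of the data and in $\log(1/\epsilon)$. This is specific to third-order tensors. At order four, even one known atom leaves a best rank-one approximation of a third-order tensor, which is NP-hard~\cite{HL13}.

The whole cost \eqref{cost} depends on $O(R^2)$ quadratic forms. By the bound of~\cite{GP05} on connected components, a sublevel set with fixed atoms has at most $(Rn)^{O(R^2)}$ components when $K=M=n$. For pairwise correlated atoms, the exponent in Proposition~\ref{p-loc} is therefore optimal up to a constant factor, without any complexity assumption.

\section{Conclusions}

The spark condition under which Cohen and Gillis proved that a best DCPD approximation exists also makes it computable, to any precision, in polynomial time at fixed rank. Under ETH, for each rational dictionary with a large enough correlation number, the best possible degree of that polynomial is proportional to this number. For pairwise correlated atoms the exponent is quadratic in $R$, while enumerating the atoms only costs an exponent linear in $R$.

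These are worst-case statements. The hard tensors are far from having low rank, their local minima have nearly equal costs, and the implied constants deteriorate as the correlations tend to zero. Small gaps in cost are unavoidable in a hardness result, since Proposition~\ref{p-alg} reaches any fixed accuracy, for fixed $D$ and $R$, with an absolute exponent in the size of the data. It would be useful to find the noise level at which the many local minima first appear. The constant factor in the exponent, and the case where an atom may be selected several times, also remain open.

\begin{thebibliography}{99}

\bibitem{CG18} J.~E. Cohen and N.~Gillis, ``Dictionary-based tensor canonical polyadic decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~7, 2018, arXiv:1704.00541.

\bibitem{dSL08} V.~de~Silva and L.-H. Lim, ``Tensor rank and the ill-posedness of the best low-rank approximation problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, no.~3, 2008.

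\bibitem{C22} J.~E. Cohen, ``Dictionary-based low-rank approximations and the mixed sparse coding problem,'' arXiv:2111.12399, 2021.

\bibitem{N95} B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, 1995.

\bibitem{SDL15} M.~S{\o}rensen and L.~De~Lathauwer, ``New uniqueness conditions for the canonical polyadic decomposition of third-order tensors,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~36, no.~4, 2015.

\bibitem{HL13} C.~J. Hillar and L.-H. Lim, ``Most tensor problems are NP-hard,'' \emph{J. ACM}, vol.~60, no.~6, 2013.

\bibitem{SWZ19} Z.~Song, D.~P. Woodruff, and P.~Zhong, ``Relative error tensor low rank approximation,'' in \emph{Proc. SODA}, 2019, arXiv:1704.08246.

\bibitem{M13} A.~Moitra, ``An almost optimal algorithm for computing nonnegative rank,'' in \emph{Proc. SODA}, 2013.

\bibitem{AGKM12} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra, ``Computing a nonnegative matrix factorization -- provably,'' in \emph{Proc. STOC}, 2012.

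\bibitem{B93} A.~I. Barvinok, ``Feasibility testing for systems of real quadratic equations,'' \emph{Discrete Comput. Geom.}, vol.~10, 1993.

\bibitem{GP05} D.~Grigoriev and D.~V. Pasechnik, ``Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets,'' \emph{Comput. Complexity}, vol.~14, 2005, arXiv:cs/0403008.

\bibitem{FSS13} D.~Feldman, M.~Schmidt, and C.~Sohler, ``Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering,'' in \emph{Proc. SODA}, 2013.

\bibitem{L12} A.~Lerario, ``Complexity of intersections of real quadrics and topology of symmetric determinantal varieties,'' arXiv:1211.1444, 2012.

\bibitem{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.

\bibitem{KKR06} J.~Kempe, A.~Kitaev, and O.~Regev, ``The complexity of the local Hamiltonian problem,'' \emph{SIAM J. Comput.}, vol.~35, no.~5, 2006.

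\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.

\bibitem{PC99} V.~Y. Pan and Z.~Q. Chen, ``The complexity of the matrix eigenproblem,'' in \emph{Proc. STOC}, 1999.

\end{thebibliography}

\end{document}
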